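# Near-Tight Bounds for Non-monotone Sequential Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-monotone sequential submodular maximization, one ranks $k$ out of $n$ items so as to maximize a weighted sum of nonnegative submodular functions of the prefixes. Tang and Yuan introduced the problem, gave ratios $0.134$ for flexible length and $0.134(1-k/n)$ for fixed length, and ruled out $0.491$. We show that for $k=o(n)$ the optimal ratio of both versions lies between $0.453$ and $0.4656$. A polynomial-time algorithm achieves $0.453(1-k/n)$, while $0.4656$ requires exponentially many value queries. The hardness proof uses the fact that prefixes are nested, and it goes below $0.4704$, the best bound known for selecting a set under a cardinality or matroid constraint. For identical functions and unknown weights, we show that the optimal ratio with flexible length is exactly $1/4$.

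## 1. Introduction

Many selection problems also ask for an order. *Sequential submodular maximization* (Asadpour et al. 2022) models this with submodular functions $f_1,\dots,f_k$ on a ground set $V$ and weights $\lambda_1,\dots,\lambda_k\ge0$. The goal is a sequence $\pi$ that maximizes
$$F(\pi)=\sum_{j\in[k]}\lambda_j f_j(\pi_{[j]}),$$
where $\pi_{[j]}$ is the set of its first $j$ items. In product ranking, $\lambda_j$ is the share of users who look at $j$ items, and the list is typically much shorter than the catalog.

For monotone functions the optimal ratio is $1-1/e$, the same as for selecting one set. Utilities that reward diversity are not monotone. Tang and Yuan (2023) therefore introduced the non-monotone problem (NSM), with the bounds quoted in the abstract. Their hardness result comes from set selection and makes no use of the order.

Our contributions are as follows.

1. Neither version of NSM has a $0.4656$-approximation with subexponentially many queries, even if $k/n$ is arbitrarily small (Theorem 1). The best hardness that can be inherited from set selection is $0.47043\ldots$.

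2. Both versions have a polynomial-time $0.453(1-k/n)$-approximation (Theorem 2 and Corollary 1). For $k=o(n)$, this is within $3\%$ of the best possible ratio.

3. Suppose that all functions are identical and the ranking must be chosen without knowing the weights. Then no ratio above $1/4$ is possible, even with unlimited computation. The sampling greedy algorithm attains $1/4$ for flexible length (Theorem 3).

We do not determine the exact constant for known weights, and our guarantee weakens as $k/n$ grows. Theorem 1 also does not by itself prove that ranking is harder than selection. That would follow from any ratio above $0.4656$ for selection.

**Additional related work.** For selecting a set under a matroid constraint, the ratio $0.401$ of Buchbinder and Feldman (2024) was raised to $4/9-\varepsilon$ by Aggarwal and Lu (2026) and to $2\sqrt3-3-\varepsilon\approx0.4641$ by Aggarwal and Du (2026). Chen et al. (2026) characterize the optimal ratio as an infimum. The hardness $0.478$ (Oveis Gharan and Vondrák 2011, Qi 2022) was improved to $8/17$ by Feldman and Kuhnle (2026) and to $0.47043\ldots$ by Aggarwal and Lu. Both bounds also hold for a cardinality constraint.

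Our hard instance uses the three gadgets of Feldman and Kuhnle and the smoothing of Vondrák (2013). What is new is their arrangement along the ranking. Our algorithm follows the scheme of Aggarwal and Lu and of Aggarwal and Du: a first-order comparison inequality, followed by gradient ascent. The ratios just quoted concern down-closed sets, and the relaxation of NSM is not down-closed. We therefore prove a comparison inequality for a map whose output can be rounded to a ranking. Its proof uses the hybrid argument of double greedy (Buchbinder et al. 2015).

## 2. Preliminaries and Problem Statement

**Notations.** Let $n=|V|$ and $[m]=\{1,\dots,m\}$. Each $f_j$ is nonnegative and submodular and is given by a value oracle. A sequence has no repeated items and no empty slots. If $j>|\pi|$, then $\pi_{[j]}$ is the whole of $\pi$. Real arithmetic is taken to be exact.

The multilinear extension of $f$ is $H(y)=\mathbb E f(R)$, where $R$ contains each item $i$ independently with probability $y_i$. The derivative $\partial_iH$ does not depend on $y_i$ and is nonincreasing in the other coordinates. Hence
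$$H(y')\le H(y)+\langle\nabla H(y),y'-y\rangle\qquad\text{if }y'\ge y\text{ or }y'\le y.\tag{1}$$
Since $H\ge0$, it follows that
$$\langle\nabla H(y),v\rangle\le H(y)\qquad\text{if }0\le v\le y.\tag{2}$$

**Lemma 1** (Buchbinder et al. 2014, Lemma 2.2). *If a random set $R$ contains each item outside $A$ with probability at most $p$, not necessarily independently, then $\mathbb E f(A\cup R)\ge(1-p)f(A)$.*

Both negative results use a *random dyadic interval* $I\subseteq[N]$, where $N=2^r$. Choose $s\in\{0,\dots,r-1\}$ uniformly, cut $[N]$ into $2^s$ equal intervals, and pick one of them uniformly. Write $I^-$ and $I^+$ for its left and right halves. For $v\in[0,1]^N$, let $v(I)$ be the average of $v$ over $I$. The following standard martingale estimate is proved in the appendix.

**Lemma 2.** *For every $v\in[0,1]^N$, we have $\mathbb E|v(I^{\pm})-v(I)|\le 1/(2\sqrt r)$.*

## 3. NSM with Flexible Length

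The first version of the problem is:

> **P.1** $\quad\max_\pi F(\pi)$ subject to $|\pi|\le k$.

We begin with the negative result.

**Theorem 1.** *Fix $\zeta>0$. Suppose that a randomized algorithm achieves $0.4656$ times the optimum in expectation on all instances of P.1 with $k\le\zeta n$. Then, for infinitely many $n$, it makes $e^{\Omega(n)}$ value queries in the worst case. The same holds if sequences must have exactly $k$ items.*

### 3.1. The hard instance

Consider the multilinear functions
$$\Phi_1(y_1,y_2)=y_1+y_2-2y_1y_2,\qquad \Phi_2(y_0,y_1,y_2)=y_0(1-y_1y_2),\qquad \Phi_3(q,y)=\sum_{i\in[\ell]}q_i(1-y_i).$$
They are nonnegative on the unit cube and have nonpositive mixed derivatives, so they extend nonnegative submodular functions. The first two are invariant under exchanging $y_1$ and $y_2$. The third is invariant under permuting $[\ell]$.

We give them weights $(w_1,w_2,w_3)=(0.2941,\,0.3758,\,0.3301)$, which sum to $1$. An algorithm that cannot break these symmetries will obtain about
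$$\Psi(\alpha,\beta)=2w_1\alpha(1-\alpha)+w_2\beta(1-\alpha^2)+w_3(1-\beta).$$
Here $\alpha$ and $\beta$ are the fractions it selects from two kinds of items. In set selection these fractions are unrelated, and $(\alpha,\beta)=(1/2,0)$ is a good choice. In a ranking, the same items can be of the first kind early and of the second kind late. This forces $\alpha\le\beta$. The resulting bound is checked in the appendix.

**Lemma 3.** *If $0\le\alpha\le\beta\le1$, then $\Psi(\alpha,\beta)<0.46557$.*

The difficulty is that $\Phi_2$ needs both kinds of items at the same position. We therefore let groups of items change kind one after another, and we compare neighboring intervals of groups using Lemma 2. The optimum is hidden by the following result.

**Lemma 4** (Vondrák 2013, Section 3). *Let $\Phi$ be the multilinear extension of a nonnegative submodular function that is invariant under a permutation group, and let $\bar y$ be the average of $y$ over the group. For every $\varepsilon>0$ there are $\delta>0$ and a function $\hat\Phi\ge0$ with coordinatewise nonincreasing gradient such that $|\hat\Phi-\Phi|\le\varepsilon$, and $\hat\Phi(y)=\hat\Phi(\bar y)$ whenever $\|y-\bar y\|_\infty\le\delta$.*

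*Proof of Theorem 1.* Fix large $r,\ell$ and a small $\varepsilon$, and let $N=2^r$. Apply Lemma 4 to the three functions, with a common $\delta$. The parameter $m$ will tend to infinity. Put $K=2\ell^2mN$.

**The items.** There are public groups $G_1,\dots,G_N$ of size $2\ell m$ and a public pool $Q$ of size $\ell K$. Their items carry hidden labels, assigned uniformly at random subject to the following counts.

- A group item has a side in $\{1,2\}$ and a color in $[\ell]$. Each pair occurs $m$ times in each group.
- A pool item has a color in $[\ell]$. Each color occurs $K$ times.

Let $G_I=\bigcup_{g\in I}G_g$, and let $G_I^1,G_I^2$ be its two sides. Let $C_i$ and $Q_i$ be the sets of group items and of pool items with color $i$. Set
$$t_g=(N+g)(\ell-1)m\quad(0\le g\le N),\qquad k=t_N+K\le(1+1/\ell)K.$$
Then $n=\Theta(m)$ and $k/n\le2/\ell\le\zeta$.

**The functions.** For a set $S$, write $\rho(W)=|S\cap W|/|W|$ for its density in $W$. With $I$ a random dyadic interval, define
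$$\begin{aligned}
f_{t_0}(S)&=w_1\,\mathbb E_I\,\hat\Phi_1\big(\rho(G_I^1),\rho(G_I^2)\big),\\
f_{t_g}(S)&=w_2\,\mathbb E_I\Big[\mathbf 1\{\max I^-=g\}\,\hat\Phi_2\big(\rho(G_{I^-}),\rho(G_{I^+}^1),\rho(G_{I^+}^2)\big)\Big]\qquad(1\le g<N),\\
f_k(S)&=w_3\,\hat\Phi_3\big((\rho(Q_i))_{i},(\rho(C_i))_{i}\big).
\end{aligned}$$
All other functions are zero, and all weights $\lambda_j$ equal $1$. Each term is a function with nonincreasing gradient, applied to densities in disjoint sets. Hence each $f_j$ is nonnegative and submodular.

**The optimum.** First place all group items of side $1$ whose color is not $1$. Then, for $g=1,\dots,N$, place the items of $G_g$ of side $2$ whose color is not $1$. Finish with $Q_1$. These stages end at positions $t_0,t_1,\dots,t_N,k$.

Every copy of $\Phi_1$ is then evaluated at $(1-1/\ell,0)$, every copy of $\Phi_2$ at $(1-1/\ell,1-1/\ell,0)$, and $\Phi_3$ equals $1$. So this sequence has exactly $k$ items and value at least $1-1/\ell-\varepsilon$.

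**The reference instance.** Replace every argument $y$ above by $\bar y$. The resulting functions depend only on the numbers $|S\cap G_g|$ and $|S\cap Q|$, and not on the labels.

Take any sequence $\pi$ with at most $k$ items. Let $\alpha_g$ and $\beta_g$ be the densities of $\pi_{[t_0]}$ and $\pi_{[k]}$ in $G_g$. Then $\alpha_g\le\beta_g$, and every prefix in between has density in $[\alpha_g,\beta_g]$. The density of $\pi_{[k]}$ in $Q$ is at most $(1+1/\ell)/\ell$. Since $\beta([N])=\mathbb E_I\beta(I)$, the reference value of $\pi$ is at most
$$\mathbb E_I\Big[2w_1\alpha(I)(1-\alpha(I))+w_2\,\beta(I^-)\big(1-\alpha(I^+)^2\big)+w_3(1-\beta(I))\Big]+\frac1\ell+\varepsilon.$$
By Lemma 2, replacing $I^-$ and $I^+$ by $I$ changes the expectation by at most $3/(2\sqrt r)$. By Lemma 3, the reference value is therefore at most
$$0.46557+\frac{3}{2\sqrt r}+\frac1\ell+\varepsilon.\tag{3}$$

**Indistinguishability.** Call $S$ *balanced* if its density in each label class of each group, and of the pool, is within $\delta$ of its density in that group or pool. The true and reference functions agree on balanced sets. By Hoeffding's inequality for sampling without replacement, a fixed set is unbalanced with probability $O(e^{-2\delta^2m})$.

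Fix the random bits of an algorithm that makes at most $e^{\delta^2m}$ queries, and run it on the reference instance. Its queries and its output do not depend on the labels. With probability $1-o(1)$, all its queries and the $N+1$ relevant prefixes of its output are balanced. In that event it behaves identically on the true instance and obtains at most (3).

The objective is bounded by $\ell+\varepsilon$, so the remaining event contributes $o(1)$ to the expectation. For large $r,\ell$ and small $\varepsilon$, some labeling thus gives a ratio below $0.4656$. $\square$

### 3.2. Algorithm design

Let $x_{ij}$ be the extent to which item $i$ lies in the first $j$ positions, and put $x_{i0}=0$. We work in the polytope
$$X=\Big\{x:\ 0\le x_{i1}\le\dots\le x_{ik}\le1\ \ \forall i,\qquad \sum_{i\in V}(x_{ij}-x_{i,j-1})\le1\ \ \forall j\Big\}.$$
Every feasible sequence defines a point of $X$. Write $x_j=(x_{ij})_{i\in V}$, and let $H_j$ be the multilinear extension of $f_j$. Set
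$$\theta=\tfrac18,\qquad c=\frac{\theta}{e^\theta-1}=0.93880\ldots,\qquad d=\frac1{4c},\qquad T=1+c+d=2.20509\ldots,$$
and define
$$\psi(s)=\begin{cases}1-e^{-s},&0\le s\le\theta,\\[2pt] s/(c+s),&\theta\le s\le1.\end{cases}$$
The two expressions agree at $\theta$. The function $\Lambda=-\ln(1-\psi)$ is increasing and $1$-Lipschitz, because $c+\theta>1$. We apply $\psi$ to vectors coordinatewise.

Let $W=\max_j\lambda_j\big(f_j(\emptyset)+\sum_if_j(\{i\})\big)$. By submodularity, $\lambda_jf_j\le W$ for all $j$. We may assume that $W>0$ and $k<n$, since otherwise Theorem 2 is trivial. Put $J=(4000\,n^2(n+1)k)^2$. The algorithm has two phases.

1. **Ascent.** Start from $x^1=0$. Given $x^s$, let $g_j^s$ be the vector that Lemma 6 assigns to the function $\lambda_jf_j$ and the point $x_j^s$. Form an unbiased estimate $\hat g^s$ by replacing each partial derivative with one sampled marginal value. Let $x^{s+1}$ be the Euclidean projection of $x^s+\hat g^s/(2W\sqrt J)$ onto $X$. Finally, choose $x$ uniformly from $x^1,\dots,x^J$.

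2. **Rounding.** Draw a uniformly random backup ordering of $V$. Independently, each position $t=1,\dots,k$ draws at most one item, choosing $i$ with probability
$$h_{it}=1-\exp\big(\Lambda(x_{i,t-1})-\Lambda(x_{it})\big).$$
If the drawn item is not yet placed, put it in position $t$. If it is already placed, or nothing was drawn, use the first unplaced item of the backup ordering.

The draws are well defined, since $0\le h_{it}\le x_{it}-x_{i,t-1}$. The output always has exactly $k$ items.

### 3.3. Performance analysis

The analysis rests on two lemmas, one for each phase.

**Lemma 5.** *For every $x\in X$ and $j\in[k]$, the rounding satisfies $\mathbb Ef_j(\pi_{[j]})\ge(1-j/n)\,H_j(\psi(x_j))$.*

*Proof.* Let $R$ be the set of items drawn by positions $1,\dots,j$. For any set $A$ and any random set $Z$ with marginals $h_{it}$, submodularity gives
$$\mathbb Ef_j(A\cup Z)\le f_j(A)+\sum_ih_{it}\big(f_j(A\cup\{i\})-f_j(A)\big).$$
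Equality holds if $|Z|\le1$ always. So replacing the draws, one position at a time, by sets with independent items cannot increase $\mathbb Ef_j(R)$.

After all replacements, each item $i$ is present independently with probability $1-\prod_{t\le j}(1-h_{it})=\psi(x_{ij})$. Hence $\mathbb Ef_j(R)\ge H_j(\psi(x_j))$.

The prefix $\pi_{[j]}$ contains $R$, and its other items are among the first $j$ items of the backup ordering. Condition on the draws and apply Lemma 1. $\square$

**Lemma 6.** *Let $f$ be nonnegative and submodular with multilinear extension $H$, and let $x\in[0,1]^V$. There is a vector $g$ such that*
$$f(O)\le T\cdot H(\psi(x))+\langle g,\mathbf 1_O-x\rangle\qquad\text{for all }O\subseteq V.$$
*Each $g_i$ is a linear combination of $O(n)$ values of $\partial_iH$, with coefficients of total absolute value at most $2$. The points and coefficients can be computed from $x$ in polynomial time.*

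*Proof.* We construct an affine function $\mathcal A$, depending only on $H$ and $x$, such that $f(O)\le\mathcal A(\mathbf 1_O)$ for all $O$ and $\mathcal A(x)\le T\,H(\psi(x))$. Then $g$ is the gradient of $\mathcal A$.

**Constants.** Let $D(s)=s(1-s)/c$, so that $D(s)\le d$. Put
$$D_0=0.13,\quad w=\frac c2,\quad \gamma=(1-w)^2,\quad \sigma=\frac{w(1+c)}2,\quad \eta=e^\theta-1-\frac{w\theta}2,\quad \kappa=\sigma+d-D_0-\gamma-\eta.$$
The appendix verifies that
$$\gamma(1+s/c)\le\sigma+d-\max\{D(s),D_0\}\qquad(0\le s\le1),\tag{4}$$
$$\kappa\ge0,\qquad\eta+\kappa\theta\le D_0,\tag{5}$$
$$(D_0-D(s))\,c/s\le d-D_0\qquad(\theta\le s\le1).\tag{6}$$

**Notation.** Let $z=\psi(x)$. Split $V$ into $S=\{i:x_i\le\theta\}$ and $L=V\setminus S$, and write points as pairs in $[0,1]^S\times[0,1]^L$. On $S$, put
$$v_i=x_i(1-z_i),\qquad p_i=z_i-v_i/2=1-e^{-x_i}(1+x_i/2).$$
Then $v_i\le z_i$. Also $x_i(1-p_i)/2\le p_i$, because $(1+x_i/2)^2\le e^{x_i}$.

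Number $L$ as $1,\dots,m$ so that $D_i=D(x_i)$ is nondecreasing. Define
$$a^i=(z_1,\dots,z_i,0,\dots,0),\qquad b^i=(z_1,\dots,z_i,1,\dots,1).$$
Let $b(t)$ equal $z_i$ where $D_i\le t$, and $1$ elsewhere on $L$. Put $B_i=\partial_iH(z_S,b^i)$ and $U=H(z_S,\mathbf 1)$. The following expressions are affine in $o$:
$$e_o(y)=\sum_{i\in S}o_i(1-z_i)\,\partial_iH(z_S,y),\qquad M_o(q)=\sum_{i\in L}\big[o_i(1-z_i)\,\partial_iH(q,a^i)-(1-o_i)z_iB_i\big].$$

In Steps 1–3, let $o=\mathbf 1_O$ and $\bar z=z_S\vee o_S$, and define
$$E(y)=H(\bar z,y)-H(z_S,y).$$
This function is multilinear and nonincreasing, and $E(y)\le e_o(y)$ by (1). Put $\Delta_i=E(b^i)-E(b^{i-1})\ge0$.

**Step 1: raising the small coordinates.** For $q\in[0,1]^S$, submodularity and Lemma 1 give
$$f(O)-H(q\vee o_S,o_L)\le H(o_S,\mathbf 1)-H(q\vee o_S,\mathbf 1)\le\|q\|_\infty H(o_S,\mathbf 1).$$
Lemma 1 also gives $H(o_S,\mathbf 1)\le e^\theta H(\bar z,\mathbf 1)=e^\theta(U+E(\mathbf 1))$. Moreover, $\|z_S\|_\infty\le1-e^{-\theta}$ and $\|p\|_\infty\le1-e^{-\theta}(1+\theta/2)$. Combining the cases $q=p$ and $q=z_S$, we obtain
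$$f(O)\le w\,H(p\vee o_S,o_L)+(1-w)H(\bar z,o_L)+\eta\,(U+E(\mathbf 1)).\tag{7}$$

**Step 2: fixing the large coordinates.** Change $o_L$ to $z_L$ one coordinate at a time. When coordinate $i$ changes, the other coordinates of $L$ lie between those of $a^i$ and $b^i$. So for $q^-\le q\le q^+$,
$$H(q,o_L)\le H(q,z_L)+\sum_{i\in L}\big[o_i(1-z_i)\,\partial_iH(q^-,a^i)-(1-o_i)z_i\,\partial_iH(q^+,b^i)\big].\tag{8}$$
We use this to derive three bounds:
$$H(p\vee o_S,o_L)\le H(p,z_L)+M_o(p)+\sum_{i\in S}o_i(1-p_i)\,\partial_iH(p,\mathbf 0),\tag{9}$$
$$H(\bar z,o_L)\le H(z)+M_o(z_S)+e_o(\mathbf 0),\tag{10}$$
$$H(\bar z,o_L)\le H(z)+M_o(z_S)+E(z_L)+\sum_{i\in L}\frac{x_i}{c}\Delta_i.\tag{11}$$

For (9) and (10), first lower the $S$-coordinates to $q=p$ and $q=z_S$, respectively. By submodularity and (1), this costs at most the last term. Then apply (8) with $q^-=q$ and $q^+=z_S$.

For (11), apply (8) with $q^-=z_S$ and $q=q^+=\bar z$. Here $\partial_iH(\bar z,b^i)=B_i-\Delta_i/(1-z_i)$, and $(1-o_i)z_i/(1-z_i)\le x_i/c$.

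Substitute (9), (10) and (11) into (7) with weights $w$, $w(1-w)$ and $\gamma$. The last two weights sum to $1-w$. The only terms that are not affine in $o$ are
$$\mathcal E=\eta E(\mathbf 1)+\gamma E(z_L)+\gamma\sum_{i\in L}\frac{x_i}{c}\Delta_i.$$

**Step 3: an affine bound on $\mathcal E$.** We claim that
$$\mathcal E\le\sigma E(z_L)+\int_{D_0}^dE(b(t))\,dt-\kappa E(\mathbf 1).\tag{12}$$
Expand both sides using $E(b^i)=E(\mathbf 1)+\Delta_1+\dots+\Delta_i$. The coefficients of $E(\mathbf 1)$ agree by the definition of $\kappa$. The coefficients of $\Delta_i$ are the two sides of (4) at $s=x_i$. This proves (12).

It remains to bound $E(\mathbf 1)$ from below. Order $S$ by nondecreasing $x_j$, and index its items by their place in this order. Let $y^j$ equal $z$ on the first $j$ items of $S$ and $1$ on all other items of $V$. Raise $z_S$ to $\bar z$ one coordinate at a time, from last to first. When coordinate $j$ is raised, the other coordinates are at most those of $y^j$. Hence
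$$E(\mathbf 1)\ge Z_o:=\sum_{j\in S}o_j(1-z_j)\,\partial_jH(y^j).$$
We conclude that $f(O)\le\mathcal A(o)$, where
$$\begin{aligned}
\mathcal A(o)={}&w\Big[H(p,z_L)+M_o(p)+\sum_{i\in S}o_i(1-p_i)\partial_iH(p,\mathbf 0)\Big]+(1-w)\big[H(z)+M_o(z_S)\big]\\
&+w(1-w)\,e_o(\mathbf 0)+\sigma\, e_o(z_L)+\int_{D_0}^de_o(b(t))\,dt+\eta U-\kappa Z_o.
\end{aligned}$$
The integral is a sum of at most $n+1$ terms. The coefficients in $g_i$ have total absolute value $1$ for $i\in L$, and at most $w+w(1-w)+\sigma+(d-D_0)+\kappa<2$ for $i\in S$.

**Step 4: evaluating at $o=x$.** On $L$ we have $x_i(1-z_i)=cz_i$ and $(1-x_i)z_i=D_i(1-z_i)$. Telescoping along the points $a^i$ gives
$$M_x(q)=c\big(H(q,z_L)-H(q,\mathbf 0)\big)+Y,\qquad Y=-\sum_{i\in L}D_i(1-z_i)B_i.$$
By (2) and (1), respectively,
$$\sum_{i\in S}x_i(1-p_i)\,\partial_iH(p,\mathbf 0)\le2H(p,\mathbf 0),\qquad H(p,y)\le H(z_S,y)-\tfrac12e_x(y).$$
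Summation by parts, with $H\ge0$ and $x_j\le\theta$ nondecreasing, gives
$$Z_x=\sum_{j\in S}x_j\big(H(y^{j-1})-H(y^j)\big)\ge-\theta U.$$

Insert these bounds into $\mathcal A(x)$. Since $w(2-c)=c(1-w)=2w(1-w)$, the terms in $H(z_S,\mathbf 0)$ and in $e_x(\mathbf 0)$ cancel. The terms in $e_x(z_L)$ cancel by the definition of $\sigma$. Using (5), we are left with
$$\mathcal A(x)\le(1+c)H(z)+Y+D_0U+\int_{D_0}^de_x(b(t))\,dt.\tag{13}$$

Put $\bar D_i=\max\{D_i,D_0\}$ and $\tau_i=(\bar D_i-D_i)(1-z_i)/(d-D_0)$. By (6), $0\le\tau_i\le z_i$. Since $-(1-z_i)B_i=H(z_S,b^i)-H(z_S,b^{i-1})$, we have
$$-\sum_{i\in L}\bar D_i(1-z_i)B_i=D_0\big(H(z)-U\big)+\int_{D_0}^d\big(H(z)-H(z_S,b(t))\big)\,dt.$$
Thus (13) becomes
$$\mathcal A(x)\le T\,H(z)+\int_{D_0}^d\Big[e_x(b(t))+\sum_{i\in L}\tau_iB_i-H(z_S,b(t))\Big]dt.$$

If $\tau_i>0$ and $t\ge D_0$, then $D_i<t$. So $b(t)\le b^i$ and $B_i\le\partial_iH(z_S,b(t))$. Inequality (2), at the point $(z_S,b(t))$ and in the direction $(v,\tau)$, now shows that the integrand is nonpositive. $\square$

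The two lemmas yield the guarantee.

**Theorem 2.** *The algorithm runs in polynomial time. If $\pi^*$ is an optimal solution of P.1, its output $\pi$ satisfies*
$$\mathbb E F(\pi)\ge0.453\,(1-k/n)\,F(\pi^*).$$

*Proof.* There are polynomially many iterations. Each uses polynomially many queries and solves one convex quadratic program.

Let $x^*\in X$ represent $\pi^*$. The diameter of $X$ is at most $\sqrt{nk}$, and $\|\hat g^s\|_2\le2W\sqrt{nk}$. Write $\mu=1/(2W\sqrt J)$ for the step size. As in Zinkevich (2003), projection gives
$$2\mu\langle\hat g^s,x^*-x^s\rangle\le\|x^*-x^s\|_2^2-\|x^*-x^{s+1}\|_2^2+\mu^2\|\hat g^s\|_2^2.$$
So the average of $\langle\hat g^s,x^*-x^s\rangle$ over $s\le J$ is at most $2Wnk/\sqrt J$. The estimates are unbiased given $x^s$. Summing Lemma 6 over $j$ therefore gives
$$T\cdot\mathbb E\sum_j\lambda_jH_j(\psi(x_j))\ge F(\pi^*)-2Wnk/\sqrt J.\tag{14}$$

To bound $W$, take a set $A$ with $|A|\le1$, place it first, and complete it at random to $k$ items. By Lemma 1,
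$$F(\pi^*)\ge(1-k/n)\lambda_jf_j(A)\ge\lambda_jf_j(A)/n.$$
Hence $W\le n(n+1)F(\pi^*)$, and the right side of (14) is at least $0.9995\,F(\pi^*)$. Lemma 5 and the inequality $0.9995/T>0.453$ complete the proof. $\square$

## 4. NSM with Fixed Length

The second version of the problem is:

> **P.2** $\quad\max_\pi F(\pi)$ subject to $|\pi|=k$.

Theorem 1 already covers P.2. The output of our algorithm is feasible for P.2, and the optimum of P.2 is at most that of P.1. This gives the following.

**Corollary 1.** *P.2 has a polynomial-time $0.453(1-k/n)$-approximation. For $k=o(n)$, the best ratio achievable with polynomially many queries lies in $[0.453,\,0.4656]$ for both P.1 and P.2.*

To obtain $k=o(n)$ in Theorem 1, add $k^2$ items on which no function depends. The query bound remains superpolynomial.

## 5. Homogeneous Functions with Unknown Weights

Suppose now that $f_j=f$ for all $j$. Tang and Yuan observe that their sampling greedy algorithm then has no need for the weights. Call an algorithm *oblivious* if the distribution of its output does not depend on $\lambda$. We show that sampling greedy is the best oblivious algorithm. The construction is related to the acyclic digraphs with small directed cuts of Alon et al. (2007).

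**Theorem 3.** *For homogeneous functions, the optimal ratio of an oblivious algorithm for P.1 is exactly $1/4$. The upper bound holds with unlimited computation, and also for P.2.*

*Proof.* Keep each item with probability $1/2$. Then list the kept items greedily until $k$ are listed or no marginal value is positive. For every $j$, the prefix $\pi_{[j]}$ is the output of SampleGreedy for the constraint $|S|\le j$. Feldman et al. (2017) show that its expected value is at least $\frac14\max_{|S|\le j}f(S)$. Summing over $j$ gives the ratio $1/4$ for every $\lambda$.

For the upper bound, let $N=2^r$, and let $M\ge2$ be an integer. Take disjoint groups $V_1,\dots,V_N$ with $|V_h|=j_h:=M^{2h}$, and put $k=j_N$. Draw a random dyadic interval $I$, and then draw $g\in I^-$ and $h\in I^+$ uniformly and independently. Let $q_h$ be the probability of $h$, and let $a_{gh}$ be the probability of $g$ given $h$. With $\rho_h=|S\cap V_h|/|V_h|$, define
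$$f(S)=\sum_{h:\,q_h>0}M^h\sum_{g<h}a_{gh}\,\rho_h(1-\rho_g).$$
This is a weighted directed cut function, so it is nonnegative and submodular. If $q_h>0$ and $\lambda$ is the unit vector at position $j_h$, the optimum is at least $f(V_h)=M^h$.

Fix any sequence $\pi$, and let $v_h$ be the density of $\pi_{[j_h]}$ in $V_h$. In $f(\pi_{[j_h]})$, the terms with index $l<h$ total at most $2M^{h-1}$. So do the terms with index $l>h$, because $\rho_l\le M^{2h-2l}$. Since prefixes are nested, $\rho_g\ge v_g$ for $g<h$. By Lemma 2,
$$\sum_hq_h\frac{f(\pi_{[j_h]})}{M^h}\le\mathbb E_I\big[v(I^+)(1-v(I^-))\big]+\frac4M\le\frac14+\frac1{\sqrt r}+\frac4M.$$
Take the expectation over the output of an oblivious algorithm. For some $h$ with $q_h>0$, its ratio is at most $1/4+1/\sqrt r+4/M$. Letting $r$ and $M$ grow completes the proof. $\square$

## References

Aggarwal, V., D. Du. 2026. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

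Aggarwal, V., Y. Lu. 2026. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

Alon, N., B. Bollobás, A. Gyárfás, J. Lehel, A. Scott. 2007. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory* 55.

Asadpour, A., R. Niazadeh, A. Saberi, A. Shameli. 2022. Sequential submodular maximization and applications to ranking an assortment of products. *Operations Research*.

Buchbinder, N., M. Feldman. 2024. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*.

Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. *SODA*.

Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2015. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing* 44.

Chen, S., Y. Gao, K. Lin, X. Sun, J. Zhang. 2026. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

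Feldman, M., C. Harshaw, A. Karbasi. 2017. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*.

Feldman, M., A. Kuhnle. 2026. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

Oveis Gharan, S., J. Vondrák. 2011. Submodular maximization by simulated annealing. *SODA*.

Qi, B. 2022. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874.

Tang, S., J. Yuan. 2023. Non-monotone sequential submodular maximization. arXiv:2308.08641.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix: Missing Proofs

*Proof of Lemma 2.* Pick $g\in[N]$ uniformly, and let $I_s$ be the dyadic interval of length $N/2^s$ that contains it. Then $v(I_0),\dots,v(I_r)$ is a martingale with values in $[0,1]$. Its expected squared increments sum to $\operatorname{Var}(v_g)\le1/4$. Since $|v(I^-)-v(I)|=|v(I^+)-v(I)|$, we get $\mathbb E(v(I^\pm)-v(I))^2\le1/(4r)$. The claim follows from the Cauchy–Schwarz inequality. $\square$

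*Proof of Lemma 3.* The function $\Psi$ is affine in $\beta$, so it suffices to check $\beta=1$ and $\beta=\alpha$. First,
$$\Psi(\alpha,1)=w_2+2w_1\alpha-(2w_1+w_2)\alpha^2\le w_2+\frac{w_1^2}{2w_1+w_2}<0.46553.$$
Second, let
$$P(\alpha)=\Psi(\alpha,\alpha)=0.3301+0.6339\alpha-0.5882\alpha^2-0.3758\alpha^3.$$
We have $P(0.39)<0.465564$, $|P'(0.39)|<0.00363$, and $P''\le-1.1764$ on $[0,1]$. Hence $P<0.465564+0.00363^2/2.3528<0.46557$ on $[0,1]$. $\square$

*Verification of (4)–(6).* To five decimals,
$$c=0.93880,\quad d=0.26630,\quad \gamma=0.28154,\quad \sigma=0.45504,\quad \eta=0.10381,\quad \kappa=0.20599.$$

For (4), we have $\gamma(1+1/c)<0.582<0.591<\sigma+d-D_0$. Also $d-D(s)=(s-\frac12)^2/c$, and
$$c(\sigma-\gamma)+(s-\tfrac12)^2-\gamma s\ge c(\sigma-\gamma)-\frac\gamma2-\frac{\gamma^2}4>0.002.$$

For (5), we have $\eta+\kappa\theta<0.1296$.

The left side of (6) equals $cD_0/s+s-1$, which is convex in $s$. It is below $0.102$ at $s=\theta$ and below $0.123$ at $s=1$, while $d-D_0>0.136$. $\square$
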